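# Particle Swarm Optimization – Moments of Every Order, Moving Attractors and Parameter Selection

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The parameters of Particle Swarm Optimization (PSO) are commonly chosen so that the variance of a particle's position converges. This criterion has two limitations. It says nothing about higher moments, which govern the long excursions of a particle. It is also derived for frozen best positions, whereas in a real run these depend on the trajectory under study.

This paper addresses both limitations. For one coordinate of one particle, the general algorithm of Jiang, Luo and Yang (Jiang et al., 2007) is

$$V_{t+1}=\omega V_t+c_1r_{1,t}(P_t-X_t)+c_2r_{2,t}(G_t-X_t),\tag{1}$$

$$X_{t+1}=aX_t+bV_{t+1}.\tag{2}$$

The numbers $r_{j,t}$ are independent and uniform on $[0,1]$. The *attractors* $P_t$ and $G_t$ are the personal and neighborhood best positions. Any $b\ne0$ can be absorbed into $V,c_1,c_2$, so we take $b=1$. Write $D$ for variance, and put

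$$K=c_1+c_2,\qquad \varpi=a\omega,\qquad \psi=a+\omega-K/2,\qquad R=(c_1^2+c_2^2)/12>0,$$

$$f(\lambda)=\lambda^3-(\psi^2+R-\varpi)\lambda^2+\varpi(\psi^2-R-\varpi)\lambda-\varpi^3 .$$

The main theorem of Jiang et al. concerns stagnation, that is, constant attractors $P,G$. It states that

$$-1<\varpi<1\quad\text{and}\quad f(1)>0\tag{3}$$

is the exact condition for guaranteed convergence of $DX_t$. The limiting mean and variance are then

$$\mu(P,G)=\frac{c_1P+c_2G}{2(1-a)(1-\omega)+K},\qquad d(P,G)=\frac{(1+\varpi)[c_1^2(P-\mu)^2+c_2^2(G-\mu)^2]}{12f(1)}.\tag{4}$$

Theorem 1 extends this criterion to every real order $p\ge1$ and to bounded, convergent attractors that may depend on the entire past. Its necessity part assumes $c_1c_2\neq0$.

The main result, Theorem 2, solves the criteria of all orders at once for the *standard algorithm*, where $a=b=1$ and $c_1,c_2>0$. For such attractors, **convergence of all moments is guaranteed if and only if $|\omega|<1$ and $c_1+c_2\le K^*(\omega)$.** Here $K^*(\omega)=2(1+\omega)$ for $\omega\le0$. For $0<\omega<1$ and $K>(1-\sqrt\omega)^2$, let

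$$\xi_{-1}=\xi_0=1,\qquad \xi_{j+1}=(1+\omega-K)\xi_j-\omega\xi_{j-1},\tag{5}$$

and let $m$ be the first index with $\xi_m\le0$. Then $K^*(\omega)$ is the unique solution $K$ of

$$K(\xi_0+\dots+\xi_{m-1})=2(1-\omega).\tag{6}$$

Four further results concern the standard algorithm with $0<\omega<1$.

- Theorem 3 gives the order at which moments cease to converge, with its exact leading constant, as $K\downarrow K^*$.
- Theorem 4 treats the full global-best algorithm with $c_2>K^*$. On every locally bounded Borel objective with bounded sublevel sets, the variance is bounded if $f(1)>0$. If $f(1)<0$, it grows exponentially for all particles but at most one in each coordinate.
- Theorem 5 shows that, whenever $K>K^*$ and $f(1)>0$, the variance of a two-particle swarm fails to converge on some such objective. Convergence therefore needs a hypothesis on the attractors beyond boundedness.
- Theorem 6 shows that, for $K<K^*$ and bounded attractors, every trajectory is bounded, even if the coefficients vary arbitrarily between zero and their nominal values.

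Section 2 reviews earlier work, and Section 3 contains the stochastic analysis. Section 4 draws consequences for parameter selection, Section 5 compares parameter ranges, and Section 6 concludes.

## 2. Related Works

For $a=1$ and $c_1=c_2$, condition (3) is the region also obtained by Poli (Poli, 2009):

$$|\omega|<1,\qquad 0<K<\frac{24(1-\omega^2)}{7-5\omega}.\tag{7}$$

Poli derived moment equations of arbitrary order under stagnation and examined stability up to order four (Poli, 2008). Dong and Zhang analyzed order three (Dong & Zhang, 2019). Equations up to order eight were recently used to prove that the stagnation law is not Gaussian (Andriciuc et al., 2026). These studies proceed one order at a time. Power-law tails are classical for random affine recursions (Kesten, 1973) and have been observed in PSO (Blackwell & Bratton, 2008). I know of no earlier determination of the parameters for which all moments converge.

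Region (7) was recovered under weak stagnation (Liu, 2015), for attractors with a fixed distribution (Bonyadi & Michalewicz, 2016), and for attractors with convergent means and variances (Cleghorn & Engelbrecht, 2018; Cleghorn & Stapelberg, 2020). These models prescribe the behavior of the attractors and do not track their dependence on the trajectory. A recent long-time analysis treats a regularized algorithm without memory (Borghi et al., 2026). Almost sure stability under stagnation, a weaker property, has been studied through Lyapunov exponents (Erskine et al., 2017).

The closest predecessor of Theorems 2 and 6 is due to Kadirkamanathan, Selvarajah and Fleming (Kadirkamanathan et al., 2006). They treated $c_1r_{1,t}+c_2r_{2,t}$ as an arbitrary time-varying gain. For one fixed attractor and $0<|\omega|<1$, they obtained the sufficient stability condition

$$K<\frac{2(1-|\omega|)^2}{1+\omega}.\tag{8}$$

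This bound equals $K^*$ for $\omega<0$. For positive inertia, $K^*$ replaces it by the exact threshold for bounded motion.

Several tools below are borrowed. Lemma 1 is an instance of Protasov's extremal $L_p$-norm (Protasov, 2008). Invariant polygons are a standard certificate for bounded matrix products (Guglielmi & Protasov, 2013). Following a worst-case trajectory through half a turn is familiar from continuous-time switched systems (Margaliot, 2006). For constant attractors, parts (a) and (b) of Theorem 1 belong to the standard theory of random affine recursions.

From that theory we use the following theorem (Bougerol & Picard, 1992). *Let $(A_t,B_t)$ be i.i.d. with $E\log^+\|A_0\|$ and $E\log^+|B_0|$ finite. Suppose that no proper affine subspace is almost surely invariant under $z\mapsto A_0z+B_0$. If the chain $Z_{t+1}=A_tZ_t+B_t$ has an invariant probability law, then the top Lyapunov exponent of $(A_t)$ is negative.*

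## 3. Stochastic Convergence Analysis of PSO with Moving Attractors

Let $\mathcal F_t$ be the history up to step $t$. The numbers $r_{1,t},r_{2,t}$ are independent of $\mathcal F_t$ and are $\mathcal F_{t+1}$-measurable. Throughout this section we assume:

**(A)** The initial state is bounded, $P_t$ and $G_t$ are $\mathcal F_t$-measurable, and $|P_t|,|G_t|\le L$ for a constant $L$.

Call an objective $F$ *admissible* if it is Borel, is bounded on bounded sets, and has bounded sublevel sets. Best values never increase during minimization. Hence (A) holds for the full algorithm on every admissible objective, with any topology and any bounded initialization.

Put $Z_t=(X_t,X_{t-1})^T$, $\phi_t=c_1r_{1,t}+c_2r_{2,t}$, $Q_t=c_1r_{1,t}P_t+c_2r_{2,t}G_t$ and $e_1=(1,0)^T$. Eliminating the velocity gives

$$Z_{t+1}=A(\phi_t)Z_t+Q_te_1,\qquad A(\phi)=\begin{pmatrix}a+\omega-\phi&-\varpi\\1&0\end{pmatrix}.\tag{9}$$

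Here $X_{-1}=(X_0-V_0)/a$. If $a=0$, we move the time origin by one step instead.

Let $\Pi_t=A(\phi_{t-1})\cdots A(\phi_0)$. By submultiplicativity we may define

$$\lambda_p=\lim_{t\to\infty}(E\|\Pi_t\|^p)^{1/t}=\inf_{t\ge1}(E\|\Pi_t\|^p)^{1/t}.\tag{10}$$

By Hölder's inequality, $\lambda_p^{1/p}$ is nondecreasing and $\lambda_p$ is log-convex in $p$.

For even $n$, consider the linear map $h\mapsto Eh(A(\phi_0)\,\cdot)$ on homogeneous polynomials of degree $n$. Its $t$-th power sends $h$ to $Eh(\Pi_t\,\cdot)$. The polynomial $|z|^n$ dominates every such $h$ up to a constant, so the spectral radius of the map is $\lambda_n$. For $n=2$ the characteristic polynomial is $f$. Theorem 2 of Jiang et al. states that all roots of $f$ have modulus below one exactly when (3) holds. Thus $\lambda_2<1$ is equivalent to (3).

### 3.1 Convergence analysis of a moment of given order

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

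**Lemma 1.** For each $p\ge1$ there is a seminorm $N$ on $\mathbb R^2$ such that $N(z)\ge|e_1^Tz|$ and $E\,N(A(\phi_0)z)^p=\lambda_pN(z)^p$ for all $z$.

**Proof:** If $\varpi=0$, take $N(z)=|e_1^Tz|$.

Let $\varpi\ne0$. The seminorms with integral one over the unit circle are uniformly bounded and uniformly Lipschitz there, so they form a compact convex set. The map $N\mapsto\|N(A(\phi_0)\,\cdot)\|_p$ is continuous and sends nonzero seminorms to nonzero seminorms. After normalization it has a fixed point $N$, by Schauder's theorem.

The kernel of $N$ is invariant under every $A(\phi)$ with $\phi$ in the range of $\phi_0$. An eigenvector of $A(\phi)$ is proportional to $(s,1)$ with $s^2-(a+\omega-\phi)s+\varpi=0$. Here $s\ne0$, so $s$ determines $\phi$. There is therefore no common invariant line, and $N$ is a norm. Iteration and equivalence of norms identify the multiplier as $\lambda_p$. Finally, rescale $N$. □

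Call a coordinate *confined* if there is a constant $C$ with $|X_t|\le C$ almost surely for all $t$. The notation $u_t\asymp w_t$ means that $u_t/w_t$ lies between two positive constants for large $t$.

**Theorem 1.** Let $p\ge1$ and assume (A).

(a) If $\lambda_p<1$, then $\sup_tE|X_t|^p<\infty$. If also $(P_t,G_t)$ converges in probability to a possibly random pair $(P,G)$, then $X_t$ converges in law, with all moments of order at most $p$, to $PU+GW$. Here $(U,W)$ is independent of $(P,G)$, and its law depends only on the parameters.

(b) If $\lambda_p\ge1$, $c_1c_2\ne0$, and the attractors are distinct constants, then $\sup_tE|X_t|^p=\infty$.

(c) If $\lambda_p>1$, then either the coordinate is confined or $E|X_t-EX_t|^p\asymp\lambda_p^t$.

**Proof:** Put $\sigma=\lambda_p^{1/p}$, $u_t=\|N(Z_t)\|_p$ and $\beta=(|c_1|+|c_2|)LN(e_1)$. Since $\phi_t$ is independent of $Z_t$, Lemma 1 and Minkowski's inequality give

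$$|u_{t+1}-\sigma u_t|\le\beta.\tag{11}$$

No independence between $Z_t$ and the attractors is needed here.

(a) Boundedness follows from Eq. (11). For convergence, put

$$\varepsilon_s=\sup_{t\ge s}\,(\|P_t-P_s\|_p+\|G_t-G_s\|_p).$$

This tends to zero by bounded convergence. Fix $s$, and let $\tilde Z_t$ solve Eq. (9) for $t\ge s$ with $\tilde Z_s=0$, the same random numbers, and attractors frozen at $(P_s,G_s)$. The argument for Eq. (11), applied to $Z_t-\tilde Z_t$, gives $\limsup_t\|X_t-\tilde X_t\|_p\le C\varepsilon_s$.

By linearity, $\tilde X_t=P_sU_{s,t}+G_sW_{s,t}$ with $(U_{s,t},W_{s,t})$ independent of $\mathcal F_s$. Reversing the order of the random numbers shows that this pair is distributed as the sum of the first $t-s$ terms of

$$\sum_{k\ge0}\big[e_1^TA(\phi_0)\cdots A(\phi_{k-1})e_1\big]\,(c_1r_{1,k},\,c_2r_{2,k}).\tag{12}$$

The series converges in $L^p$ because $\lambda_p<1$. Let $(U,W)$ be an independent copy of its sum. The $p$-Wasserstein distance between $X_t$ and $PU+GW$ then has upper limit at most $C'\varepsilon_s$. Letting $s\to\infty$ proves (a).

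(b) Suppose the moments are bounded. The process $Z_t$ is a Feller chain, so the time averages of its laws have a weak limit point $\pi$. This law is invariant and has finite $p$-th moment.

The coefficients $c_1(P-x)$ and $c_2(G-x)$ never vanish together. Hence the one-step images of any point fill a horizontal segment of positive length. An invariant affine subspace thus contains a horizontal line. The images of that line have arbitrary second coordinate, so the subspace is the whole plane. The theorem of Bougerol and Picard now gives $\Pi_t\to0$ almost surely.

Let $Y,Y'$ have law $\pi$ and be independent of each other and of the random numbers. The vector $\Pi_t(Y-Y')$ is a difference of two vectors with law $\pi$. The variables $|\Pi_t(Y-Y')|^p$ are therefore uniformly integrable, and their expectations tend to zero.

The affine hull of the support of $\pi$ is invariant, so it is the plane. Consequently $M\mapsto(E|M(Y-Y')|^p)^{1/p}$ is a norm on matrices. It follows that $E\|\Pi_t\|^p\to0$, and Eq. (10) gives $\lambda_p<1$, a contradiction.

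(c) Put $\beta'=\beta/(\sigma-1)$. If the coordinate is not confined, the event $\{N(Z_s)>\beta'\}$ has positive probability for some $s$. Conditionally on this event, Eq. (11) remains valid for $t\ge s$ and gives $u_{t+1}-\beta'\ge\sigma(u_t-\beta')$. Removing the conditioning and using the upper bound in Eq. (11), we obtain $u_t\asymp\sigma^t$.

Choose $j$ with $c_j\ne0$. Given $\mathcal F_t$ and the other random number, $X_{t+1}$ is uniform on an interval of length at least $|c_j|(|X_t|-L)$. Hence, for every constant $\nu$,

$$\|X_{t+1}-\nu\|_p\ge\tfrac14|c_j|\,(\|X_t\|_p-L).\tag{13}$$

Taking $\nu=0$ gives $u_{t+1}\le C(\|X_{t+1}\|_p+1)$, so $\|X_t\|_p\asymp\sigma^t$. Taking $\nu=EX_{t+1}$ completes the proof. □

For $p=2$, conditioning on $(P,G)$ gives the following extension of Eq. (4).

**Corollary 1.** If (A) and (3) hold and $(P_t,G_t)\to(P,G)$ in probability, then

$$EX_t\to E\,\mu(P,G),\qquad DX_t\to E\,d(P,G)+D\,\mu(P,G).$$

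### 3.2 Convergence analysis of the moments of all orders

From now on the algorithm is the standard one. Until Theorem 2, let $0<\omega<1$. In position–velocity coordinates $z=(x,v)$, the matrix $A(\phi)$ becomes

$$T_\phi z=(x+\omega v-\phi x,\ \omega v-\phi x)=T_0z-\phi x\,e,\qquad e=(1,1).\tag{14}$$

Put $z_0=(1,0)$ and $y(z)=x+\omega v/(1-\omega)$. The value $y(z)$ is the position at which the particle would come to rest without further acceleration. Direct calculation gives

$$y(T_\phi z)=y(z)-\frac{\phi\,x(z)}{1-\omega},\qquad x(T_\phi z)=\omega x(z)+(1-\omega)\,y(T_\phi z),\tag{15}$$

$$T_0^nz=\omega^nz+(1-\omega^n)\,y(z)\,z_0.\tag{16}$$

The decisive trajectory starts at rest, takes the largest acceleration until it reaches or crosses the origin, and then coasts. Put $z_j=T_K^jz_0=(\xi_j,v_j)$, with $\xi_j$ as in Eq. (5), and let $K>K_0=(1-\sqrt\omega)^2$.

The first index $m$ with $\xi_m\le0$ exists. If $K\ge1$, it is $1$. If $K<1$, write $1+\omega-K=2\sqrt\omega\cos\theta$ with $0<\theta<\pi/2$. Then

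$$\xi_j=\omega^{j/2}\,\frac{\sin(j+1)\theta-\sqrt\omega\sin j\theta}{\sin\theta},\tag{17}$$

which changes sign. Define the *gain*

$$g=g(K)=-y(z_m)=\frac K{1-\omega}\sum_{j=0}^{m-1}\xi_j-1=\frac{\omega\xi_{m-1}-\xi_m}{1-\omega}>0 .\tag{18}$$

Eq. (6) is the equation $g(K)=1$.

The velocities $v_1,\dots,v_m$ are negative, and $y(z_j)$ decreases strictly from $1$ to $-g$. Hence the polygon $S=\operatorname{conv}\{z_0,\dots,z_m,-gz_0\}$ satisfies

$$-g\le y(z)\le x(z)\le1\qquad(z\in S).\tag{19}$$

**Lemma 2.** Let $0<\omega<1$, $K>K_0$ and $0\le\phi\le K$.

(i) If $z\in S$ and $x(z)\ge0$, then $T_\phi z\in S$.

(ii) If $g\le1$, then $T_\phi$ maps $B=\operatorname{conv}\{\pm z_0,\dots,\pm z_m\}$ into itself. In particular, all products of these matrices form a bounded set.

(iii) If $g>1$, then $T_0^nT_K^m$ has spectral radius greater than one for large $n$.

**Proof:** (i) Eqs. (16) and (19) give $T_0S\subset S$. Write $z=\kappa u+(1-\kappa)w$, where $0\le\kappa\le1$, $u\in\operatorname{conv}\{z_0,\dots,z_{m-1}\}$ and $w\in\operatorname{conv}\{z_m,-gz_0\}$. Both $T_0u$ and $T_Ku$ lie in $S$, so $T_{\phi'}u\in S$ for every $\phi'\in[0,K]$.

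Since $x(w)\le0$, we have $0\le x(z)\le\kappa x(u)$. Thus $\phi x(z)=\phi'\kappa x(u)$ for some $\phi'\in[0,K]$. By Eq. (14),

$$T_\phi z=\kappa T_{\phi'}u+(1-\kappa)T_0w\in S .$$

(ii) Now $S\subset B$, so by (i) and symmetry only $z_m$ needs checking. We have $T_\phi z_m=(\xi_m+v',v')$, where

$$\omega v_m\le v'=\omega v_m-\phi\xi_m\le-K\xi_m .$$

Thus $T_\phi z_m$ lies on the segment from $T_0z_m$ to $\xi_mz_1$. The first endpoint is in $S$. The second is in $B$ because $|\xi_m|\le1$. Finally, $z_0$ and $z_1$ are linearly independent, so $B$ is the unit ball of a norm.

(iii) By Eq. (16), $T_0^nT_K^m$ tends to the rank-one map $Jz=y(T_K^mz)z_0$, whose eigenvalues are $0$ and $-g$. □

**Lemma 3.** The gain is continuous on $(K_0,\infty)$, and $g(K)=1$ has exactly one solution $K^*$ there. Moreover $K^*\le2(1-\omega)$, with $g<1$ below $K^*$ and $g>1$ above it.

**Proof:** The index $m$ is locally constant in $K$ except where $\xi_m=0$. At such a point $\xi_{m+1}=-\omega\xi_{m-1}<0$, so the nearby index is $m$ or $m+1$. Both choices give the same sum in Eq. (18) at that point, so $g$ is continuous.

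At $K=K_0$ all terms $\xi_j=(1+j(1-\sqrt\omega))\omega^{j/2}$ are positive. Hence $m\to\infty$ as $K\downarrow K_0$. Eq. (17) gives $|\xi_j|\le(2j+1)\omega^{j/2}$, so $g\to0$. Also $g\ge K/(1-\omega)-1$. A solution $K^*\le2(1-\omega)$ therefore exists.

The other claims follow once we show that $g(K)\le1$ and $K_0<K'<K$ imply $g(K')<1$. Let $n$ be the crossing index for $K'$. The function

$$(\phi_1,\dots,\phi_n)\mapsto y(T_{\phi_n}\cdots T_{\phi_1}z_0)$$

is affine in each variable, and is at least $-1$ on $[0,K]^n$ by Lemma 2(ii). If it equaled $-1$ at the interior point $(K',\dots,K')$, it would be constant. But it equals $1$ at the origin. □

It remains to pass from deterministic products to moments. Restrict each random number in a block of $n$ steps to a prescribed interval. Let $q$ be the probability of this event, and let $\bar\phi_1,\dots,\bar\phi_n$ be the conditional means of the $\phi$'s. By independence, the conditional mean of the block product is $\bar M=T_{\bar\phi_n}\cdots T_{\bar\phi_1}$. Repeating the block $k$ times, Jensen's inequality gives $E\|\Pi_{kn}\|^p\ge q^k\|\bar M^k\|^p$. With $\operatorname{spr}$ denoting spectral radius, it follows that

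$$\lambda_p^n\ge q\,\operatorname{spr}(\bar M)^p.\tag{20}$$

**Theorem 2.** For the standard algorithm with real $\omega$, the following statements are equivalent.

1. $|\omega|<1$ and $c_1+c_2\le K^*(\omega)$.
2. $\lambda_p<1$ for every $p\ge1$.
3. Every moment of $X_t$ converges whenever (A) holds and the attractors converge in probability.
4. Every moment of $X_t$ is bounded in $t$ for some bounded initial state and some pair of distinct constant attractors.

**Proof:** Statements 2, 3 and 4 are equivalent by Theorem 1(a,b).

Assume statement 1. Then $\|\Pi_t\|\le C$ for a constant $C$. For $\omega>0$ this is Lemma 2(ii), applied at $K^*$. For $\omega\le0$ we have $|1+\omega-\phi|+|\omega|\le1$, so $A(\phi)$ does not increase the maximum norm. Therefore $\lambda_p\le\lambda_2$ for $p\ge2$.

In both cases $K\le2(1-|\omega|)$. Since $R\le K^2/12$,

$$\frac{f(1)}K=1-\omega^2-\frac{K(1-\omega)}4-\frac{R(1+\omega)}K\ \ge\ (1-\omega^2)\Big(1-\frac12-\frac16\Big)>0.\tag{21}$$

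Thus $\lambda_2<1$. Monotonicity of $\lambda_p^{1/p}$ covers $p<2$, and statement 2 follows.

Conversely, if $|\omega|\ge1$, then $|\det\Pi_t|\ge1$ and $\lambda_p\ge1$. Suppose $|\omega|<1$ and $K>K^*$. Some product $T_{\phi_n}\cdots T_{\phi_1}$ with $\phi_i\in[0,K]$ has spectral radius greater than one. For $\omega>0$ this is Lemma 2(iii), and for $\omega\le0$ the matrix $T_K$ has an eigenvalue below $-1$.

Restrict both random numbers of step $i$ to a short interval near $\phi_i/K$. By continuity $\operatorname{spr}(\bar M)>1$, and Eq. (20) gives $\lambda_p>1$ for large $p$. □

Each value of $m$ makes Eq. (6) a polynomial equation. The cases $m=1$ and $m=2$, together with $\omega\le0$, give

$$K^*(\omega)=\begin{cases}2(1-|\omega|),&-1<\omega\le\frac12,\\[2pt]1-\sqrt{2\omega-1},&\frac12\le\omega\le\omega_2.\end{cases}\tag{22}$$

Here $\omega_2=(1+u^2)/2\approx0.6478$, where $u$ is the real root of $u^3+u^2+u=1$.

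### 3.3 Analysis of the critical order

Put $\alpha(K)=\sup\{p\ge1:\lambda_p<1\}$. By Theorem 1, with distinct constant attractors, moments of order below $\alpha$ converge and absolute moments of order above $\alpha$ are unbounded.

**Theorem 3.** For the standard algorithm, fix $0<\omega<1$ and the ratio $c_1/c_2$. Put $\delta=g(K)-1$. As $K\downarrow K^*(\omega)$,

$$\alpha(K)=(2+o(1))\,\frac{\ln^2(1/\delta)}{\delta\,\ln(1/\omega)}.\tag{23}$$

**Proof:** Write $\ell=\ln(1/\delta)$ and $\gamma=\ln(1/\omega)$, and fix $0<\eta<2$. The index $m$ stays bounded as $K\downarrow K^*$.

*Upper bound.* Put $\varepsilon=\delta/\ell^2$ and $n=\lceil(\ell+\ln\ell)/\gamma\rceil$. Take $m$ steps with both random numbers in $[1-\varepsilon,1]$, followed by $n$ steps with both in $[0,\varepsilon]$. Then

$$q=\varepsilon^{2(m+n)}=e^{-(2+o(1))\ell^2/\gamma},\qquad \bar M=T_{K\varepsilon/2}^n\,T_{K-K\varepsilon/2}^m.$$

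The powers of $T_0$ are bounded, so $\bar M-J=O(n\varepsilon+\omega^n)=O(\delta/\ell)$, with $J$ as in Lemma 2. The eigenvalues $0$ and $-g$ of $J$ stay separated. Hence $\operatorname{spr}(\bar M)\ge1+\delta-O(\delta/\ell)$. For small $\delta$, Eq. (20) gives $\lambda_p>1$ at $p=(2+\eta)\ell^2/(\gamma\delta)$, so $\alpha\le p$.

*Lower bound.* Call a state *entering* if a nonzero multiple of it satisfies $y=1$ and $0\le x\le1-\omega$. Start the homogeneous motion $w_{t+1}=T_{\phi_t}w_t$ from a state normalized in this way. Within this proof, write $x_t,v_t,y_t$ for the values along this motion. Note that $v_0>0$.

Let $\tau$ be the first time with $x_\tau<0$. Put $\Gamma=|y_\tau|$ if $\tau<\infty$, and $\Gamma=0$ otherwise. If $\tau<\infty$, Eq. (15) gives $(1-\omega)y_\tau\le x_\tau<0$, so $w_\tau$ is again entering.

Let $s+1$ be the first time with negative velocity, possibly infinite. For $t\le s$, the sequence $y_t$ is nonincreasing and $0\le x_t\le y_t\le1$. If $s<\infty$, put $h=x_s$. Then $-Kh\le v_{s+1}<0$, so $w_{s+1}=hT_{\phi'}z_0$ for some $\phi'\in(0,K]$. Lemma 2(i) gives $w_t\in hS$ for $s<t\le\tau$. Hence $\Gamma\le gh$. In all cases $\Gamma\le g$, and $|w_t|\le C$ for $t\le\tau$.

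Suppose $\delta<1/4$ and $\Gamma>1-\delta$. Then $h>1-2\delta$. By Eq. (15), $1-x_{t+1}\ge\omega(1-x_t)$ for $t<s$, so

$$\omega^{s+1}\le1-h<2\delta .$$

For $1\le t<s$, Eq. (15) also gives

$$x_t\ge(1-\omega)y_t\ge\frac{1-\omega}2,\qquad \frac{\phi_tx_t}{1-\omega}=y_t-y_{t+1}\le1-h<2\delta .$$

Thus $\phi_1,\dots,\phi_k\le4\delta$, where $k=\lfloor\gamma^{-1}\ln(1/(2\delta))\rfloor-2$. Uniformly in the starting state,

$$\Pr(\Gamma>1-\delta)\le\Big(\frac{8\delta^2}{c_1c_2}\Big)^k=e^{-(2+o(1))\ell^2/\gamma}.$$

For $p=(2-\eta)\ell^2/(\gamma\delta)$ and small $\delta$, it follows that

$$E\Gamma^p\le e^{-p\delta}+e^{p\delta}\Pr(\Gamma>1-\delta)\le\tfrac12 .$$

By the strong Markov property and homogeneity, $|y|^p$ at the $j$-th sign change has expectation at most $2^{-j}$, where it is counted as zero if that change never occurs. Therefore $E\sup_t|w_t|^p\le C^p\sum_{j\ge0}2^{-j}<\infty$. Entering states span the plane, so $\lambda_p\le1$.

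By Eq. (21) and continuity, $\lambda_2<1$ near $K^*$. Log-convexity gives $\lambda_{p'}<1$ for $2\le p'<p$. Hence $\alpha\ge p$. □

### 3.4 Analysis of the variance in the full algorithm

In this subsection the attractors are generated by an objective. The neighborhood is the whole swarm, and particles move synchronously with independent random numbers. A best position is replaced only on strict improvement.

Theorem 1(c) allows the attractors to suppress an instability by confining the particle, and this can happen. Take $\omega=0$, $c_2\le1$ and a strictly convex objective on the line. Every nonzero move goes toward the global best and improves the personal best. Thus $P_t=X_t$, and the swarm stays in its initial hull however large $c_1$ is. For positive inertia, $K^*$ supplies a condition that excludes confinement on every admissible objective.

**Theorem 4.** For the standard algorithm, let $0<\omega<1$ and $c_2>K^*(\omega)$. Start at least two particles at independent uniform points of a box, with bounded velocities. For every admissible objective, every coordinate and every $p\ge1$:

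- if $\lambda_p<1$, every particle has $\sup_tE|X_t|^p<\infty$;
- if $\lambda_p>1$, all particles but at most one have $E|X_t-EX_t|^p\asymp\lambda_p^t$.

For the variance, the first case holds when $f(1)>0$ and the second when $f(1)<0$.

**Proof:** If $f(1)<0$, then $f$ has a root above one. By Theorem 1 it therefore suffices to show that two particles cannot both be confined in the same coordinate.

Consider all products of the matrices $A(c_2s)$, $0\le s\le1$. The vectors with bounded orbit under these products form an invariant subspace. It is proper by Lemma 2(iii), applied with $c_2$ in place of $K$. There is no common invariant line, so it is $\{0\}$.

Suppose two particles are confined, and let $\Delta_t$ be the difference of their states. Then $|\Delta_t|\le C$ almost surely. Choose $z\ne0$ in the support of $\Delta_0$, and choose $s_0,\dots,s_{n-1}\in[0,1]$ with

$$|A(c_2s_{n-1})\cdots A(c_2s_0)z|>C+1.$$

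For every $\varepsilon>0$, the following event has positive probability: $|\Delta_0-z|<\varepsilon$, and both particles have $r_{1,t}<\varepsilon$ and $|r_{2,t}-s_t|<\varepsilon$ for all $t<n$. On this event, each particle satisfies

$$Z_{t+1}=A(c_2s_t)Z_t+c_2s_tG_te_1+O(\varepsilon).$$

The common term in $G_t$ cancels, so $\Delta_{t+1}=A(c_2s_t)\Delta_t+O(\varepsilon)$. The error constants are deterministic, because positions and attractors are bounded. For small $\varepsilon$ we obtain $|\Delta_n|>C$, a contradiction. □

Boundedness in this theorem cannot be strengthened to convergence.

**Theorem 5.** For the standard algorithm, let $0<\omega<1$, $K>K^*(\omega)$ and $f(1)>0$. Start two particles at rest at independent uniform points of $[-1,1]$. There is an admissible objective on $\mathbb R$ for which the variance of the first particle's position does not converge.

**Proof:** *Step 1. With distinct constant attractors, a particle almost surely visits every open interval, from any starting state.*

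Since $\lambda_2<1$, iterating Eq. (9) from the infinite past gives a stationary ergodic solution. Every other solution approaches it almost surely. It suffices to show that the support of its law contains all states at rest.

This support is closed and invariant under every one-step map. By the proof of Theorem 1(b), it is not contained in a line. Place the origin at $(c_1P+c_2G)/K$, so that steps with $r_1=r_2$ act as $T_\phi$. The support contains a point with $y\ne0$, and hence, by Eq. (16), a point $hz_0$ with $h\ne0$.

It then contains $h\,y(T_\phi^mz_0)z_0$ for all $\phi\in[0,K]$. The factor $y(T_\phi^mz_0)$ takes every value in $[-g,1]$. Since $g>1$, repetition yields the whole line $\mathbb Rz_0$.

*Step 2. The two personal bests remain distinct almost surely.*

Suppose they are distinct at time $t$. A particle's next position has a conditional density unless $X_t=P_t=G_t$, which holds for at most one particle. The two new positions are therefore almost surely distinct. A particle whose position has a density almost surely misses the other's old best. A particle with $P_t=G_t$ cannot improve by landing there. Induction proves the claim.

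*Step 3. Objectives with finitely many wells.*

Put $F_0(x)=\lfloor|x|/2\rfloor$. For even $k\geq 2$, let $J_k$ be an open subinterval of $(\frac1{k+1},\frac1k)$. For odd $k$, let it be an open subinterval of $(1+\frac1{k+1},1+\frac1k)$. Obtain $F_k$ from $F_{k-1}$ by assigning the value $-k/(k+1)$ on $I_k=J_k\cup(-J_k)$.

Under $F_k$ only finitely many improvements are possible, so the attractors are eventually constant. By Step 2, one particle ends with $P\ne G$. Apply Step 1 at each deterministic time $s$, conditionally on $\mathcal F_s$, to the trajectory with attractors frozen at $s$. It follows that this particle visits $I_k$, the set of minimizers of $F_k$. Its final $P$ and $G$ therefore lie in $I_k$, and the other particle's final best is $G$.

By Corollary 1, $EX_t^2\to E[\mu(P,G)^2+d(P,G)]$. The quadratic form $\mu^2+d$ is positive definite, since $d$ is a positive multiple of $(P-G)^2$ and $\mu(P,P)=P$. Thus we can choose $t_k>t_{k-1}$, with $t_0=0$, such that under $F_k$

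$$EX_{t_k}^2\ge c\quad(k\text{ odd}),\qquad EX_{t_k}^2\le C/k^2\quad(k\text{ even}).\tag{24}$$

The positive constants $c,C$ depend only on the parameters.

*Step 4. Passage to the limit.*

For all these objectives and for $F=\lim F_k$, the attractors lie in $[-2,2]$. Hence $|X_t|\le M_t$ for one deterministic increasing sequence $M_t$.

Choose $J_k$ and then $t_k$ recursively. Take $J_k$ so that, under $F_{k-1}$, the swarm visits $I_k$ by time $t_{k-1}$ with probability at most $2^{-k}M_{t_{k-1}}^{-2}$. This is possible because the expected occupation measure up to that time is finite.

With common random numbers, the runs under $F$ and $F_k$ then coincide up to time $t_k$, except with probability at most $2^{-k}M_{t_k}^{-2}$. So Eq. (24) holds under $F$ up to an error $2^{-k}$. The objective $F$ is admissible and even, so $EX_t=0$. Thus $DX_t=EX_t^2$ does not converge. □

## 4. Parameter Selection Guidelines

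The objective in Theorem 5 takes infinitely many values on a bounded set. If an admissible objective is rounded to any fixed accuracy, only finitely many strict improvements can occur. The attractors are then eventually constant. Their last update time need not be a stopping time, but Theorem 1 does not require it to be one.

**Corollary 2.** Run the standard algorithm, with bounded initialization and strict-improvement updates, on an admissible objective that takes finitely many values on each bounded set. If (3) holds, then $DX_t$ converges to the limit in Corollary 1. If $|\omega|<1$ and $c_1+c_2\le K^*(\omega)$, then every moment converges.

Many implementations also change their parameters during the run. Below $K^*$, no schedule within the following bounds can destabilize a particle.

**Theorem 6.** Let $a=b=1$, $0<\omega<1$ and $0<K<K^*(\omega)$. At each step use any coefficients $\omega_t\in[0,\omega]$ and $c_{1,t},c_{2,t}\ge0$ with $c_{1,t}+c_{2,t}\le K$, and any attractors in $[-L,L]$. Then, for all values of the random numbers,

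$$\sup_t|X_t|\le C(\omega,K)\,(L+|X_0|+|V_0|).$$

No such bound holds for $K>K^*(\omega)$.

**Proof:** Choose $K'$ with $\max(K,K_0)<K'<K^*$. Let $z_j$, $m$ and $B$ belong to $K'$, and let $\|\cdot\|_B$ be the norm with unit ball $B$.

For $1\le j\le m$ we have $|y(z_j)|<1$, so Eq. (16) gives $\|T_0z_j\|_B<1$. Also $T_\phi=(1-\phi/K')T_0+(\phi/K')T_{K'}$. Hence there is $\eta>0$ with $\|T_\phi z_j\|_B\le1-\eta$ for all these $j$ and all $\phi\in[0,K]$.

A step with inertia $\omega$ has the form $z\mapsto T_\phi z+\phi He$, where $0\le\phi\le K$ and $|H|\le L$. Take

$$\rho\ge L\max\{1,\ K/(K'-K),\ K\|e\|_B/\eta\},\qquad\rho>0.$$

The step maps $\pm\rho z_j$ into $\rho B$ for $j\ge1$. It maps $\pm\rho z_0$ to $\pm\rho T_{\phi'}z_0$, where $\phi'=\phi(1\mp H/\rho)\in[0,K']$. Thus $\rho B$ is invariant.

A smaller inertia amounts to first replacing $(x,v)$ by $(x,\kappa v)$ with $0\le\kappa\le1$. This preserves $B$, because $(x,v)\in B$ implies $|x|\le1$ and hence $(x,0)\in B$. Choosing $\rho$ so that $\rho B$ also contains the initial state proves the bound.

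For $K>K^*$, Theorem 2 gives an unbounded moment already with constant coefficients. □

Velocity clamping is covered as well, since it multiplies $\omega_t,c_{1,t},c_{2,t}$ by a common factor in $[0,1]$.

## 5. Comparison of Parameter Ranges

Table 1 lists three upper limits for $c_1+c_2$, computed from Eqs. (8), (6) and (7).

| $\omega$ | Sufficient bound (8) | Exact all-order bound $K^*$ | $m$ | Variance bound (7), $c_1=c_2$ |
|---|---|---|---|---|
| 0.25 | 0.900 | 1.500 | 1 | 3.913 |
| 0.5 | 0.333 | 1.000 | 1 | 4.000 |
| 0.6 | 0.200 | 0.553 | 2 | 3.840 |
| 0.715 | 0.095 | 0.279 | 3 | 3.425 |
| 0.729 | 0.085 | 0.257 | 3 | 3.352 |

Table 1. Upper limits for $c_1+c_2$ in the standard algorithm

At the usual inertia weights, the exact range is about three times as wide as (8), but much narrower than the variance range.

Jiang et al. compare the parameter sets $(\omega,c_1,c_2)=(0.729,1.494,1.494)$, $(0.729,2.041,0.948)$, $(0.6,1.7,1.7)$ and $(0.715,1.7,1.7)$. All four satisfy (3) and $c_2>2(1-\omega)\ge K^*$. Theorems 2 and 4 therefore apply to each of them. In the setting of Theorem 4, on every admissible objective, the swarm has bounded variance while its absolute moments of sufficiently high order grow exponentially.

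## 6. Conclusion

The variance criterion of Jiang, Luo and Yang is the case $p=2$ of a criterion that holds for every order $p\geq1$ and for bounded, convergent, trajectory-dependent attractors. For the standard algorithm, all these criteria hold together exactly when $|\omega|<1$ and $c_1+c_2\le K^*(\omega)$. For $0<\omega<1$, the critical order just beyond this boundary follows Eq. (23). If also $c_2>K^*$, the sign of $f(1)$ separates bounded from exponentially growing variance in the global-best algorithm on every admissible objective, although bounded variance need not converge.

An explicit all-order boundary for general $a$, and the case $f(1)=0$ for the full algorithm, are not settled here. The results concern stability and make no claim about the quality of the solutions found.
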